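# Skip-Gram + Trigrams = A Sharp Limit on Vector Additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gittens, Achlioptas and Mahoney derive the additivity of word vectors from two assumptions: a softmax rule for predicting from one word, and a product rule for predicting from several. Under uniform word frequencies the product rule is vector addition. We ask how accurately any text can obey both rules.

Take a $d$-dimensional Skip-Gram model whose co-occurrence law is symmetric, has symmetrized mutual information $J$, and has pointwise mutual information at least $-L$. For every distribution of three words, we prove that the model's Kullback–Leibler errors in fitting pairs and in composing them sum to at least
$$\frac{e^{-L}J^2}{96(1+L)^2(d+2)}.$$
The word frequencies are arbitrary. A family of texts in which $d$, $J$ and $L$ all vary attains the bound up to an absolute constant.

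We then study the synonym of a pair of words, which is the single vector that predicts best in its place. Suppose that frequencies are uniform and pairs are fitted exactly. If the word vectors are short, the sum is worse than the synonym by at least $(1-o(1))J^2/d$, where $o(1)$ vanishes with their length, and the constant 1 is optimal. Some restriction on length is necessary: for every window size, we construct a nontrivial text in which the synonym of every pair is exactly the sum.

## 1 Introduction

Sums of word vectors often behave like combinations of meanings (Mikolov et al., 2013). Gittens et al. (2017) explained this within the Skip-Gram model. Each word $a$ in a finite vocabulary $V$ has vectors $u_a,v_a\in\mathbb R^d$, and a vector $u$ predicts nearby words through
$$q(w\mid u)=\frac{e^{u\cdot v_w}}{\sum_{c\in V}e^{u\cdot v_c}}.$$
Let $p$ denote the word frequencies. For contexts of at most two words, their assumptions are as follows.

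**A1.** At each position within distance $\Delta$ of a word $a$, the text has conditional law $q(\cdot\mid u_a)$.

**A2.** Given two nearby words $a$ and $b$, the conditional law is
$$q(w\mid a,b)\ \propto\ q(w\mid u_a)\,q(w\mid u_b)/p(w).$$

They define a *synonym* of the context to be a vector whose prediction is closest in KL-divergence to the true conditional law. When $p$ is uniform, $q(\cdot\mid a,b)=q(\cdot\mid u_a+u_b)$, so the synonym is the sum.

Later work weakened the uniformity assumption (Seonwoo et al., 2019; Naito et al., 2021). The closest work to ours is that of Allen and Hospedales (2019), who replace A2 by an identity containing an explicit *dependence error*. Allen et al. (2019) observe that a sum of pointwise mutual information (PMI) vectors is generally not a valid PMI vector, and Fournier and Dunbar (2021) measure the error terms on a corpus. Upper bounds on the errors of various linear and tensor formulas are known under generative assumptions (Arora et al., 2016; Tian et al., 2017; Frandsen and Ge, 2019). We know of no earlier lower bound on composition error, in terms of dimension, that applies to every text.

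We use the fact that each of three nearby words is a context for the other two. A1 and A2 therefore describe their joint law in three ways, which need not agree. Exact agreement is a classical subject, studied through compatible conditionals (Arnold and Press, 1989) and through perfect and collapsible contingency tables (Darroch, 1962; Whittemore, 1978). Our qualitative Corollary 1 is close to that theory. Recently, Yang et al. (2026) gave an example in which a softmax bottleneck makes the order of generation matter. Our contribution is to determine the size of the disagreement for Skip-Gram.

Section 2 proves two lower bounds. The first concerns A2 and holds for every model with symmetric co-occurrences. The second concerns the synonym itself, and also needs uniform frequencies, an exact fit and short vectors. Section 3 shows that the first bound is tight and that the second fails for longer vectors.

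## 2 The Error of Composition

Let $p$ be positive and put $\pi(a,w)=p(a)q(w\mid u_a)$. **We assume throughout that $\pi$ is symmetric.** This is the form of Bayes' rule that Gittens et al. use to derive A2.

A *text* is a stationary process $(X_t)$ with values in $V$. It satisfies A1 with window $\Delta$ if $(X_0,X_j)$ has law $\pi$ for $0<|j|\le\Delta$. In that case the symmetry of $\pi$ is automatic.

Define
$$k(a,w)=\frac{\pi(a,w)}{p(a)p(w)},\qquad M=\log k,\qquad L=-\min_{a,w}M(a,w)\ge0.$$
Thus $M$ is the PMI matrix of the model. We measure how much the model has learned by
$$J=D_{\rm KL}(\pi\,\|\,p\otimes p)+D_{\rm KL}(p\otimes p\,\|\,\pi).$$
This is at least the mutual information of $\pi$, and it vanishes only if $k\equiv1$.

Let $P$ be any law on $V^3$, such as that of three consecutive words of a text. Choose one of the three positions uniformly as the target. Write $a,b$ for the other two words, $P_{\rm ctx}$ for their law, and $P(\cdot\mid a,b)$ for the conditional law of the target. Averaging over the position and over $(a,b)\sim P_{\rm ctx}$, set
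$$\begin{aligned}
\varepsilon_{\rm fit}&=\operatorname{avg}\,D_{\rm KL}(P_{\rm ctx}\,\|\,\pi),\\
\varepsilon_{\rm comp}&=\operatorname{avg}\,D_{\rm KL}\big(P(\cdot\mid a,b)\,\|\,q(\cdot\mid a,b)\big).
\end{aligned}$$
These measure the failure of A1 and of A2.

**Theorem 1.** *For every model with symmetric $\pi$ and every law $P$ on $V^3$,*
$$\varepsilon_{\rm fit}+\varepsilon_{\rm comp}\ \ge\ \frac{e^{-L}J^2}{96(1+L)^2(d+2)}.\tag{1}$$

The bound does not involve the vocabulary size or the largest PMI value, so rare words may be very strongly associated. Setting both errors to zero gives the following.

**Corollary 1.** *Suppose that a text satisfies A1 with $\Delta\ge2$, and that A2 holds for each of three consecutive words given the other two. Then $q(\cdot\mid u_a)=p$ for every word $a$.*

So the two assumptions hold together only when every word makes the same prediction. The synonym could still equal the sum when A2 fails, since it is only a projection of the true law onto the model. To examine this, let $p$ be uniform and define
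$$\varepsilon_{\rm syn}=\varepsilon_{\rm comp}-\operatorname{avg}\,\inf_{u\in\mathbb R^d}D_{\rm KL}\big(P(\cdot\mid a,b)\,\|\,q(\cdot\mid u)\big).$$
This is the loss from using the sum in place of the synonym. Put $\gamma=\max_a\|u_a\|\cdot\max_w\|v_w\|$.

**Theorem 2.** *There is an absolute constant $C$ for which the following hold.*

*(a) If $\pi$ is symmetric, $p$ is uniform and $\varepsilon_{\rm fit}=0$, then*
$$\varepsilon_{\rm syn}\ge(1-C\gamma)\,J^2/d.$$

*(b) For every $d$ and every $\gamma\in(0,\frac12]$, there are such a model with $J>0$ and a text satisfying A1 for all $\Delta$, with*
$$\varepsilon_{\rm syn}=\varepsilon_{\rm comp}\le(1+C\gamma)\,J^2/d.$$
*In this text the synonym of every pair is a positive multiple of the sum.*

Gittens et al. emphasize that their theorem controls the distance from the sum to the synonym, and not only the angle. Theorem 2 separates the two for short vectors and $J>0$. The angle can be exactly zero, while the distance cannot.

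**Reading the bounds.** Theorem 1 bounds a sum of two errors, and says nothing about $\varepsilon_{\rm comp}$ alone if the fit is poor. If $P$ samples three distinct positions uniformly from a random sentence, and $p$ is its marginal, then $\varepsilon_{\rm fit}$ is the KL training objective in Lemma 2 of Gittens et al. Both bounds are numerically small at the dimensions used in practice. Their content is the rate: for fixed $L$ and $J>0$, a total error of $\varepsilon$ requires dimension $\Omega(1/\varepsilon)$.

### 2.1 Proofs

An unsubscripted $\mathbb E$ averages over independent words drawn from $p$, and $\mathbb E_w$ averages over $w\sim p$ alone. A kernel $A$ acts on $L^2(p)$ by $(Af)(a)=\mathbb E_wA(a,w)f(w)$. We write $AB$ for the operator product and $A\circ B$ for the entrywise product. The inner product is $\langle A,B\rangle=\mathbb E\,A(a,w)B(a,w)$, with norm $\|\cdot\|_2$.

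Let $\mathbf 1$ be the all-ones kernel, $F=k-\mathbf 1$, and
$$z(a,b)=\mathbb E_w\,k(a,w)k(b,w).$$
The rows of $k$ and of $z$ have mean 1. Hence
$$F\mathbf 1=\mathbf 1F=0,\qquad F^2=z-\mathbf 1,\qquad J=\langle F,M\rangle.$$

Let $Q_i$ be the law on $V^3$ that draws the two words outside position $i$ from $\pi$, and then draws word $i$ by A2. For example,
$$Q_3(a,b,w)=p(a)p(b)p(w)\,\frac{k(a,b)k(a,w)k(b,w)}{z(a,b)}.\tag{2}$$
The three laws differ only in the denominator.

*Proof of Theorem 1.* By the chain rule,
$$\varepsilon_{\rm fit}+\varepsilon_{\rm comp}=\tfrac13\sum_iD_{\rm KL}(P\|Q_i).$$
By symmetry, $D=\sum_{x\in V^3}\big(\sqrt{Q_i(x)}-\sqrt{Q_j(x)}\big)^2$ is the same for all $i\ne j$. Jensen's inequality gives
$$\tfrac12D_{\rm KL}(P\|Q_i)+\tfrac12D_{\rm KL}(P\|Q_j)\ge-\log\sum_x\sqrt{Q_i(x)Q_j(x)}=-\log(1-D/2).$$
Averaging over the three pairs, we get $\varepsilon_{\rm fit}+\varepsilon_{\rm comp}\ge D/2$.

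The entry $M(a,w)$ equals $u_a\cdot v_w$ plus a function of $a$ plus a function of $w$. So $M$ has rank at most $d+2$, and the next two lemmas complete the proof. □

Both lemmas concern $H^2=\mathbb E\big(\sqrt{z(a,b)}-1\big)^2$, which measures how far the normalizer in A2 is from being constant.

**Lemma 1.** $D\ge e^{-L}H^2/6$.

*Proof.* Put $\kappa=e^{-L}$ and $g(a,b)=z(a,b)^{-1/2}$. By (2),
$$D=\mathbb E\Big[k(a,b)k(a,w)k(b,w)\big(g(a,b)-g(a,w)\big)^2\Big].$$
Let $\nu$ be the law with density $k(a,w)k(b,w)$ relative to $p^{\otimes3}$. Under $\nu$, the pair $(a,w)$ has density $k$ and the pair $(a,b)$ has density $z$. Using $k(a,b)\ge\kappa$, we obtain
$$\mathbb E_\nu\big(g(a,b)-g(a,w)\big)^2\le D/\kappa.\tag{3}$$

Now use $k(b,w)\ge\kappa$ instead. Under the remaining density $k(a,b)k(a,w)$, the words $b$ and $w$ are independent and identically distributed given $a$. The mean squared difference is therefore twice a conditional variance. With $t(a)=\mathbb E_wk(a,w)g(a,w)$, this gives
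$$\mathbb E_\nu\big(g(a,w)-t(a)\big)^2\le D/(2\kappa).\tag{4}$$

Combine (3) and (4) using $(x+y)^2\le\frac32x^2+3y^2$:
$$\frac{3D}{\kappa}\ge\mathbb E\Big[z(a,b)\big(g(a,b)-t(a)\big)^2\Big]=\mathbb E\Big(1-t(a)\sqrt{z(a,b)}\Big)^2.$$
Let $\beta(a)=\mathbb E_b\sqrt{z(a,b)}\in[0,1]$. The right side equals
$$\mathbb E[1-2t\beta+t^2]\ge\mathbb E[1-\beta^2]\ge\mathbb E[1-\beta]=H^2/2.\qquad□$$

**Lemma 2.** *If $M$ has rank $r\ge1$, then $H^2\ge J^2/\big(8r(1+L)^2\big)$.*

*Proof.* Put $S=\|M\|_2^2$. We first record two estimates:
$$S\le(1+L)J,\qquad \mathbb E_wM(a,w)^2\le(1+L)^2\ \text{ for all }a.\tag{5}$$
The first follows from $y^2\le(1+L)\,y(e^y-1)$ for $y\ge-L$. For negative $y$, this inequality uses $1-e^{-|y|}\ge|y|/(1+|y|)$. The second follows from the entrywise bound $(\log k)^2\le L^2+k$.

Write $M=\sum_{j=1}^r\mu_jf_j\otimes f_j$, with the $f_j$ orthonormal in $L^2(p)$. We test $z-\mathbf 1$ against
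$$T=\sum_jt_j\,f_j\otimes f_j,\qquad t_j=\frac{\mu_j^2\theta^2}{\mu_j^2+\theta^2},\qquad\theta=\sqrt{S/r}.$$
Then $\sum_j\mu_j^2/t_j=2r$, and Cauchy–Schwarz gives
$$J^2=\Big(\sum_j\mu_j\langle f_j,Ff_j\rangle\Big)^2\le2r\sum_jt_j\|Ff_j\|^2=2r\,\langle z-\mathbf 1,T\rangle.\tag{6}$$

Since $t_j\le|\mu_j|\theta/2$, we have $\|T\|_2\le S/(2\sqrt r)$. Since $t_j\le\mu_j^2$, we have $T(a,a)\le\mathbb E_wM(a,w)^2$. As $T$ is positive semidefinite, (5) bounds all its entries by $(1+L)^2$ in absolute value.

Entrywise, $z-1=(\sqrt z-1)^2+2(\sqrt z-1)$. Substituting this in (6) gives
$$\frac{J^2}{2r}\le(1+L)^2H^2+\frac{(1+L)JH}{\sqrt r}.$$
So $x=(1+L)\sqrt r\,H/J$ satisfies $x^2+x\ge\frac12$, which forces $x^2\ge\frac18$. □

The next proof uses the Schatten 4-norm $\|\cdot\|_4$, which satisfies $\|AB\|_2\le\|A\|_4\|B\|_4$. It also uses an inequality of Ando et al. (1987): if $G(a,w)=x_a\cdot y_w$, then in every unitarily invariant norm
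$$\|G\circ A\|\le\max_a\|x_a\|\,\max_w\|y_w\|\,\|A\|.\tag{7}$$

*Proof of Theorem 2(a).* We exhibit a vector that predicts better than the sum. The argument is the same for each target position, so take the third. Choosing $C\ge10$, we may assume $\gamma\le1/10$. All implied constants are absolute.

Since $p$ is uniform, $M(a,w)=u_a\cdot v_w-c_a$ with $|c_a|\le\gamma$. Hence every entry of $k$, of $z$, and of the entrywise ratio $h=k/z$ is $1+O(\gamma)$. By (7), $\|M\circ A\|_4\le2\gamma\|A\|_4$ for every $A$. Expanding $F=e^M-1$ entrywise therefore gives
$$\|F-M\|_4=O(\gamma)\|M\|_4.$$

Let $T=M^2$ be the operator square, and put $\tau=\|T\|_2=\|M\|_4^2$. Write $A\approx B$ if $\|A-B\|_2=O(\gamma\tau)$. From $F^2-M^2=(F-M)F+M(F-M)$ we get $F^2\approx T$.

Next, $h-k=-h\circ F^2\approx-F^2$. The operator $k$ is a contraction and $F$ has operator norm $O(\gamma)$, so $(h-k)k\approx-F^3\approx0$. Consequently
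$$hk-\mathbf 1=(h-k)k+F^2\approx T,\qquad\text{and so}\qquad k\circ(hk)-k\approx T.$$

The pairs $(a,w)$ and $(b,w)$ have density $k\circ(hk)$ under $Q_3$, and density $k$ under $P$. For $\phi(a,b,w)=T(a,w)+T(b,w)$, it follows that
$$\mathbb E_{Q_3}\phi-\mathbb E_P\phi=(2+O(\gamma))\,\tau^2.\tag{8}$$
Also $\mathbf 1T=\mathbf 1(T-F^2)\approx0$, and $Q_3$ has density $1+O(\gamma)$. Thus
$$\mathbb E_{Q_3}\phi^2=(1+O(\gamma))\big(2\tau^2+2\|\mathbf 1T\|_2^2\big)=(2+O(\gamma))\,\tau^2.\tag{9}$$

Put $y_a=\mathbb E_bM(a,b)u_b$. Then $T(a,w)-y_a\cdot v_w$ does not depend on $w$. The vector $u=u_a+u_b-y_a-y_b$ therefore predicts
$$q(w\mid u)=q(w\mid a,b)\,e^{-\phi(a,b,w)}/N(a,b),$$
where $N(a,b)$ normalizes. The pair $(a,b)$ has law $\pi$ under both $P$ and $Q_3$. Using $\log N\le N-1$, then $|\phi|\le8\gamma^2$, and then (8) and (9), we find
$$\begin{aligned}
\mathbb E_P\log\frac{q(w\mid u)}{q(w\mid a,b)}
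&\ge-\mathbb E_P\phi-\mathbb E_{Q_3}(e^{-\phi}-1)\\
&\ge\mathbb E_{Q_3}\phi-\mathbb E_P\phi-\big(\tfrac12+O(\gamma)\big)\mathbb E_{Q_3}\phi^2\\
&\ge(1-O(\gamma))\,\tau^2.
\end{aligned}$$
So $\varepsilon_{\rm syn}\ge(1-O(\gamma))\tau^2$.

It remains to bound $\tau$. The centered kernel $M_0=(\mathrm{Id}-\mathbf 1)M(\mathrm{Id}-\mathbf 1)$ has rank at most $d$, so
$$\tau^2\ge\|M_0\|_4^4\ge\|M_0\|_2^4/d.$$
Finally, $J=\langle F,M_0\rangle\le\|F\|_2\|M_0\|_2$, and an entrywise comparison gives $\|F\|_2^2\le(1+O(\gamma))J$. Hence $\|M_0\|_2^2\ge(1-O(\gamma))J$. □

*Proof of Theorem 2(b).* Let $V=\{\pm1\}^d$, $\beta=\gamma/d$ and $\lambda=\tanh\beta$. Set $u_a=\beta a$ and $v_w=w$. Draw a topic $\xi$ uniformly from $V$. Given $\xi$, draw all coordinates of all words independently, with coordinate $j$ having mean $\sqrt\lambda\,\xi_j$.

Different coordinates of the text are independent. In each one, any three words have law
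$$\tfrac18\big(1+\lambda(a_jb_j+a_jw_j+b_jw_j)\big).$$
So A1 holds for all $\Delta$, and $J=d\lambda\beta$.

If $a_j\ne b_j$, both the true and the predicted mean of $w_j$ are zero. The case $a_j=b_j$ has probability $(1+\lambda)/2$. In that case the true mean is $2\lambda a_j/(1+\lambda)$, while the predicted mean is $a_j\tanh2\beta=2\lambda a_j/(1+\lambda^2)$. The divergence between these two laws is $2\lambda^4(1+O(\lambda))$. Hence
$$\varepsilon_{\rm comp}=d\lambda^4(1+O(\lambda))=(1+O(\gamma))J^2/d.$$

Choose $c>0$ with $\tanh(2c\beta)=2\lambda/(1+\lambda)$. The true conditional law is exactly $q(\cdot\mid c(u_a+u_b))$. This identifies the synonym and shows that $\varepsilon_{\rm syn}=\varepsilon_{\rm comp}$. □

## 3 Two Constructions Mark the Limits of the Bounds

Both constructions specify an exchangeable law on $m$ words. Its first $m-1$ words have the same law as its last $m-1$ words. It is therefore the law of every $m$ consecutive words in a stationary Markov chain of order $m-1$, and we take this chain as the text.

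We first show that the whole expression in (1), including its dependence on $L$, has the right order. The idea is to make the normalizer $z$ nearly constant except on pairs that rarely occur. The classical design of points and hyperplanes in a finite projective space allows this.

**Theorem 3.** *For every $L>0$, every prime power $s$ and every integer $t\ge2$, there is a model with uniform frequencies, minimum PMI equal to $-L$, and*
$$d=\frac{s^{2t}-1}{s-1},\qquad J=\Theta\Big(\frac{L^2}{(1+L)s}\Big),$$
*together with a text satisfying A1 with $\Delta=2$, such that*
$$\varepsilon_{\rm comp}=O\Big(\frac{e^{-L}J^2}{(1+L)^2d}\Big).$$
*All implied constants are absolute.*

*Proof.* Let $V$ be the set of $d$ lines through the origin of $\mathbb F_s^{2t}$, and fix a nondegenerate alternating form. Each word is orthogonal to $n_1=(s^{2t-1}-1)/(s-1)$ words, including itself. Any two distinct words are both orthogonal to $n_2=(s^{2t-2}-1)/(s-1)$ words. Note that
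$$\frac1{3s}\le\frac{n_1-1}{d}\le\frac{n_1}{d}\le\frac1s\le\frac12.$$

For $\ell>0$, put $\delta=1-e^{-\ell}$, which lies between $\ell/(1+\ell)$ and $2\ell/(1+\ell)$. Let $W(a,b)$ equal $e^{-\ell}$ for orthogonal words and 1 otherwise. Define
$$P(a,b,w)\ \propto\ W(a,b)W(a,w)W(b,w).$$
Counting gives
$$\sum_wW(a,w)W(b,w)=\Gamma\,\big(1+\eta\,[a=b]\big),$$
where $[\cdot]$ is an indicator and
$$\Gamma=d-2\delta n_1+\delta^2n_2,\qquad\eta=\delta^2s^{2t-2}/\Gamma.$$
Keeping only the words orthogonal to neither of two distinct words shows that $\Gamma\ge s^{2t-2}(s-1)$. Hence $\eta\le\delta^2/(s-1)\le1$.

Every pair marginal of $P$ is thus proportional to $W'(a,b)=W(a,b)(1+\eta[a=b])$. Take the $v_w$ to be the standard basis vectors and $u_a=\log W'(a,\cdot)$. Then $p$ is uniform and A1 holds exactly.

*The value of $L$.* The entries of $W'$ lie in $[e^{-\ell},1]$, because $(1-\delta)(1+\delta^2)\le1$. Their mean $\bar W$ satisfies
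$$1\ge\bar W\ge1-\delta/2\ge\max(\tfrac12,e^{-\ell/2}).$$
Since $k=W'/\bar W$, we have $L=\ell+\log\bar W\in[\ell/2,\ell]$. By continuity, $\ell$ can be chosen to give any prescribed $L>0$.

*The value of $J$.* Let $Y,Y'$ be two independent, uniformly chosen entries of $W'$. Then
$$J=\frac{\mathbb E\,(Y-Y')(\log Y-\log Y')}{2\bar W}.$$
The integrand lies in $[0,\delta\ell]$ and vanishes if neither pair of words is orthogonal. It equals $\delta\ell$ if one pair is non-orthogonal and the other consists of distinct orthogonal words. Therefore $\delta\ell/(6s)\le J\le2\delta\ell/s$.

*The error.* The prediction $q(w\mid a,b)$ is proportional to $P(w\mid a,b)R$, where $R=(1+\eta)^{[w=a]+[w=b]}\ge1$. Using $\log x\le x-1$ on its normalizer, we get
$$\varepsilon_{\rm comp}\le\mathbb E_P[R-1-\log R]\le\tfrac12\mathbb E_P(R-1)^2.$$
Now $R-1\le3\eta$, and $R=1$ unless $w\in\{a,b\}$. That event has probability at most $2k(a,a)/d\le8e^{-\ell}/d$. So
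$$\varepsilon_{\rm comp}\le\frac{36\,\eta^2e^{-\ell}}d\le\frac{144\,e^{-\ell}\delta^4}{s^2d}.$$
Finally, $\delta^2/s\le12J/(1+\ell)$ and $L\le\ell$, which gives the claim. □

Splitting each word into equally likely copies changes none of these quantities. The vocabulary may therefore be arbitrarily larger than $d$.

One might expect Theorem 2(a) to persist for longer vectors, with a worse constant. It does not. For pairs of words, the additivity theorem of Gittens et al. can have an exactly true conclusion in a nontrivial text, even though Corollary 1 rules out its hypotheses.

**Theorem 4.** *For every $\Delta\ge2$, there are a model with uniform frequencies, $J>0$ and $\gamma<3$, and a text satisfying A1 with window $\Delta$, with the following property. For all distinct nonzero $i,j\in[-\Delta,\Delta]$ and all words $a,b$, the unique minimizer of*
$$u\mapsto D_{\rm KL}\big(\Pr(X_0=\cdot\mid X_i=a,X_j=b)\ \|\ q(\cdot\mid u)\big)$$
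*is $u_a+u_b$. In particular, $\varepsilon_{\rm syn}=0$.*

*Proof.* Divide $n=3N$ words into $N$ blocks of three, where $N$ is large in terms of $\Delta$. Give each block its own coordinate plane in $\mathbb R^{2N}$. Its three vectors $v_w$ are unit vectors in that plane summing to zero.

For a number $B\in(2,4)$ chosen below, put $u_a=-2(\log B)v_a$ and $A=B^{-2}$. Then $\gamma=2\log B<3$. The weight $e^{u_a\cdot v_w}$ is $A$ for equal words, $B$ for different words in one block, and 1 otherwise. Each row of weights sums to $Z=A+2B+n-3$. So $\pi$ is symmetric for uniform $p$, and $J>0$.

In the same three cases for the pair $a,b$, the sum $\sum_we^{(u_a+u_b)\cdot v_w}$ equals
$$Z_0=A^2+2B^2+n-3,\quad Z_1=2AB+B^2+n-3,\quad Z_2=2A+4B+n-6.$$

*The law of three words.* Let primes denote other words of the same block, and let different letters denote different blocks. Up to order, a triple has one of six types:
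$$aaa,\quad aaa',\quad aa'a'',\quad aab,\quad aa'b,\quad abc.$$
Let $P$ give each ordered triple of type $i$ the probability $x_i/(nZ)$. Its pair marginals equal $\pi$ exactly when
$$\begin{aligned}
x_1+2x_2+(n-3)x_4&=A,\\
2x_2+x_3+(n-3)x_5&=B,\\
2x_4+4x_5+(n-6)x_6&=1.
\end{aligned}\tag{10}$$

The divergence in the theorem is strictly convex in $u$, since the $v_w$ affinely span $\mathbb R^{2N}$. Its gradient at $u_a+u_b$ is
$$\sum_w\big(q(w\mid a,b)-P(w\mid a,b)\big)v_w.$$
This vanishes if the coefficient of $v_w$ is constant on each block. For the contexts $aa$, $aa'$ and $ab$, that condition reads
$$x_2-x_1=\frac{A(B^2-A^2)}{Z_0},\quad x_3-x_2=\frac{B^2(B-A)}{Z_1},\quad x_5-x_4=\frac{B-A}{Z_2}.\tag{11}$$

Given (11), the first two equations of (10) are equivalent provided that
$$\frac{A(A+B)}{Z_0}+\frac{B^2}{Z_1}+\frac{n-3}{Z_2}-1=0.\tag{12}$$
As $n\to\infty$, the left side multiplied by $n$ tends to $A^2+AB+B^2-2A-4B+3$. This limit is $-15/16$ at $B=2$ and exceeds 3 at $B=4$. So for all large $n$, we can choose $B\in(2,4)$ satisfying (12).

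Set $x_1=1/n$ and obtain $x_2,x_3$ from (11). Then obtain $x_4$ from the first equation of (10), $x_5$ from (11), and $x_6$ from the last equation of (10). All six equations now hold. For large $n$, every $x_i$ is positive and of order $1/n$. Under $P$, each of types 1, 2 and 3 has total probability $\Theta(n^{-2})$, and each of types 4 and 5 has total probability $\Theta(n^{-1})$.

*Extension to a window.* Put $m=2\Delta+1$. We construct an exchangeable law on $m$ words whose three-word marginal is $P$. Number the patterns $aaa$, $aaa'$, $aa'a''$, $aa$, $aa'$ from 1 to 5. With probability $y_i$, place a uniformly random instance of pattern $i$ at uniformly random distinct positions. With the remaining probability, place no pattern. Fill all other positions with uniformly random words from distinct unused blocks.

This law is invariant under permutations of the positions, of the blocks, and of the words within any block. It therefore suffices to match the total probabilities of types 1 to 5. Three fixed positions show type $i\le3$ with probability $y_i/\binom m3$. They show type $i\in\{4,5\}$ with probability
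$$3y_i\Big/\binom m2+O(y_1+y_2+y_3),$$
where the last term does not depend on $y_4$ or $y_5$.

For fixed $m$ and large $n$, this triangular system has a positive solution with $y_1,y_2,y_3=\Theta(n^{-2})$ and $y_4,y_5=\Theta(n^{-1})$. These probabilities sum to less than 1. In the resulting text, any three positions in a window have law $P$, so (10) gives A1 and (11) gives the claimed minimizer. □

Theorem 4 treats contexts of two words. We do not know whether synonyms can be exactly additive, in a nontrivial text satisfying A1, for all context sizes up to a large $\Delta$ at once.
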